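# Error thresholds for monotone Gibbs samplers at and below the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the errors in the updates of a Gibbs sampler be before its stationary distribution changes? Lin, Smith and Zhao showed that, for $n$ spins under strong spatial mixing, errors of size $o(n^{-1/2})$ are harmless. We treat monotone binary models with no spatial mixing assumption. The threshold for arbitrary state-dependent errors equals the threshold for a constant external field, up to a factor $\log^2\tau$, where $\tau$ is the relaxation time. A second argument shows that the threshold is always at least $c/(n\log\log\tau)$. Up to logarithmic factors, this determines the threshold of the Ising model on an $L\times L$ box: it is $L^{-15/8}$ at criticality and $L^{-2}$ when two phases coexist. In the low-temperature plus phase it is $n^{-1/2}$ in every dimension $d\ge2$.

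## 1 Introduction

A Gibbs sampler is often run with conditional distributions that are only approximately correct, for instance because they are computed from subsamples of the data. These conditionals usually belong to no joint distribution, so there is no formula for the resulting stationary law $\tilde\mu$. Consider a target $\mu$ on $\{-1,+1\}^n$. Suppose that each update uses a local field that is wrong by at most $\varepsilon$, in a way that may depend arbitrarily on the configuration. We call the largest $\varepsilon$ that guarantees $d_{\rm TV}(\tilde\mu,\mu)\le1/4$ the *tolerance* $\varepsilon_*$ of $\mu$.

Let $\tau$ be the relaxation time, counted in single updates. General perturbation theory guarantees a tolerance of roughly $1/\tau$. Lin, Smith and Zhao [14], following [13], improve this to $n^{-1/2}\asymp\tau^{-1/2}$ under strong spatial mixing, and call the improvement square-rooting. Their Ising examples are all ferromagnetic, but their proofs use high temperature rather than ferromagnetism. This suggests a question: *what is the tolerance of a ferromagnet when spatial mixing fails, and which quantity is being square-rooted?*

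Two elementary estimates frame the answer. Let $S$ be the sum of the spins and $\Sigma^2=\operatorname{Var}_\mu S$. A constant field is an admissible error, and it gives $\varepsilon_*\le3/\Sigma$. In the other direction, monotone coupling traps the perturbed chain between the exact chains with fields $\pm\varepsilon$. These disagree at about $\varepsilon\Sigma^2$ sites, so the coupling controls total variation only for $\varepsilon\ll\Sigma^{-2}$.

Our first result shows that the constant field gives nearly the right answer. Let $\lambda_*$ be the tolerance when the only errors allowed are constant fields. For every monotone target,
$$
\frac{c\,\lambda_*}{\log^2\tau}\le\varepsilon_*\le\lambda_* .\tag{1.1}
$$
See Theorem 3.1, which also allows site-dependent error sizes and replaces $\tau$ by a decorrelation time of $S$. For every zero-field Ising ferromagnet, $\lambda_*\asymp1/\Sigma$. The quantity being square-rooted is then the static variance $\Sigma^2$, which is at most $\tau$ and can be much smaller.

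Our second result, Theorem 3.2, is meant for exponentially slow samplers. It gives
$$
\varepsilon_*\ge\frac{c}{n\log\log\tau}\tag{1.2}
$$
for every monotone target. Together the two results yield the following thresholds.

| Ising model | Coupling bound $\Sigma^{-2}$ | Tolerance, up to logarithms |
|---|---|---|
| $L\times L$ box, $\beta=\beta_c$, free boundary | $L^{-15/4}$ | $L^{-15/8}$ |
| $L\times L$ box, $\beta>\beta_c$, free boundary | $L^{-4}$ | $L^{-2}$ |
| Box in $\mathbb Z^d$, low temperature, plus boundary | $n^{-1}$ | $n^{-1/2}$ |

These statements concern errors of finite size, and a first-order expansion in $\varepsilon$ does not give them. The perturbed chain need not be reversible or monotone. When $\tau\varepsilon^2\gg1$, its trajectories can be distinguishable from exact ones long before the exact chain relaxes. The main task is to show that it cannot create a trap of its own.

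We do not know whether the logarithms in (1.1) and (1.2) are necessary. Under strong spatial mixing the bound of [14] has no such loss, and it also covers larger alphabets and block updates, which we do not treat.

### 1.1 Related Work

Bounds that are linear in a mixing time appear in [19, 22]. The closest result to ours is [14, Theorem 3.2], which allows incompatible conditionals under entropy factorization. Information inequalities of Donsker–Varadhan type [6, 8, 2] need only a spectral gap and lead to a tolerance of order $\tau^{-1/2}$. Neither approach goes beyond $\tau^{-1/2}$, and Section 4.1 shows that this is polynomially too small at criticality.

Entrywise perturbation bounds [21] involve no mixing time, but lose a factor equal to the number of states. Bresler and Nagaraj [3] use Stein's method to compare moments of Ising models, including mean-field models at low temperature. Crawford and De Roeck [5] prove that uniqueness of the infinite-volume stationary measure survives small non-reversible perturbations of ferromagnetic dynamics.

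Our proofs borrow several ideas. The monotone coupling is Holley's [10]. Lemma 3.1 is a discrete counterpart of the positivity of the Helffer–Sjöstrand representation for continuous ferromagnets [9]. Tuning the weights of two-cells to control a discrete Hodge Laplacian is an idea of Jost and Münch [11]. Superharmonic majorants and dyadic truncation are standard in the theory of capacities [18]. The logarithm in Lemma A.1 is the one familiar from triangular truncation [12]. The main new steps are the flux estimate of Lemma 3.2, its application to a majorant of $\sqrt{\tilde\mu/\mu}$, and the comparison of two opposite fields in Appendix A.

### 1.2 Structure of Paper

Section 2 sets up notation and two elementary lemmas. Section 3 contains the general bounds. Section 4 applies them to Ising models and to the subsampling algorithm of [14]. Appendix A proves Theorem 3.2.

## 2 Preliminaries

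### 2.1 Generic probability notation

Let $V$ be a set of size $n\ge3$, and order $\Omega=\{-1,+1\}^V$ coordinatewise. Fix a probability measure $\mu$ on $\Omega$ with full support. We write $\mu(h)$ for expectations, $\mu(h;U)=\mu(h\mathbf 1_U)$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Set
$$
d_{\rm TV}(\nu,\mu)=\tfrac12\|\nu/\mu-1\|_1,\qquad \chi^2(\nu,\mu)=\|\nu/\mu-1\|_2^2 .
$$
The squared Hellinger distance used in [14] is at most $2d_{\rm TV}$ and at most $\chi^2$. Stochastic order is denoted by $\preceq$. Outside Section 4, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.2 Notation for Monotone Gibbs Samplers

Let $\varphi(t)=(1+\tanh t)/2$. The local field $H_v$ is defined by $\mu(x_v=+1\mid x_{V\setminus\{v\}})=\varphi(H_v(x))$. The following assumption is in force throughout, except in Remark 3.1.

**Assumption 2.1 (Monotonicity).** Each $H_v$ is an increasing function on $\Omega$.

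This holds for ferromagnetic Ising models with arbitrary external fields. For $\lambda\in\mathbb R^V$, the tilted measure $\mu_\lambda(x)\propto\mu(x)e^{\lambda\cdot x}$ has local fields $H_v+\lambda_v$, so it is also monotone. A scalar is identified with a constant vector.

The Gibbs kernel $K$ picks $v$ uniformly and sets $x_v=+1$ with probability $\varphi(H_v(x))$. Write
$$
\mathcal L=K-I,\qquad P_t=e^{t\mathcal L},\qquad \mathcal E(h)=-\mu(h\mathcal Lh),
$$
and let $\tau$ be the inverse spectral gap. Testing with $x_v$ and with $S=\sum_vx_v$ gives $\tau\ge\max(n,\Sigma^2)$. Define the decorrelation time
$$
T=\min\{t\ge2:\operatorname{Var}_\mu(P_tS)\le1\}.
$$
Since $\operatorname{Var}_\mu(P_tS)\le n^2e^{-2t/\tau}$, we have $T\le\tau\log n\le\tau^2$.

### 2.3 Perturbed Gibbs samplers

Let $\varepsilon\in[0,1]^V$. A kernel $\tilde K$ is *$\varepsilon$-accurate* if it picks $v$ uniformly and sets $x_v=+1$ with probability $\varphi(\tilde H_v(x))$, where $|\tilde H_v(x)-H_v(x)|\le\varepsilon_v$ for all $x$ and $v$. Nothing else is assumed about $\tilde H_v$. Such a kernel is irreducible, and $\tilde\mu$ denotes its stationary law.

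The tolerance $\varepsilon_*$ is the largest scalar $\varepsilon\in[0,1]$ such that every $\varepsilon$-accurate kernel has $d_{\rm TV}(\tilde\mu,\mu)\le1/4$. The field tolerance $\lambda_*$ is the largest $\lambda\in[0,1]$ such that $d_{\rm TV}(\mu_t,\mu)\le1/4$ for all $|t|\le\lambda$. Clearly $\varepsilon_*\le\lambda_*$.

**Lemma 2.1.** *The semigroup $P_t$ preserves stochastic order. If $\tilde K$ is $\varepsilon$-accurate, then $\mu_{-\varepsilon}\preceq\tilde\mu\preceq\mu_\varepsilon$. If $\rho_-\preceq\rho,\rho'\preceq\rho_+$, then $d_{\rm TV}(\rho,\rho')\le\rho_+(S)-\rho_-(S)$.*

*Proof.* Updating the chains with the same site and the same uniform variable preserves their order. This gives the first two claims. A monotone coupling shows that $\rho$ and $\rho'$ are each within $\frac12(\rho_+(S)-\rho_-(S))$ of $\rho_+$. ∎

**Lemma 2.2.** *Let $\lambda\in[0,1]^V$ satisfy $d_{\rm TV}(\mu_{\pm\lambda},\mu)\le1/4$. Let $M=\lambda\cdot x-m$, where $m$ is a median of $\lambda\cdot x$ under $\mu$. Then $\mu(e^{\pm M})\le4$, and for $0<\theta\le1/2$ and $R\ge0$,*
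$$
\mu_{\pm\theta\lambda}(\pm M>R)\le8e^{-R/2},\qquad \|\mu_{\pm\theta\lambda}/\mu-1\|_2\le12\theta .
$$
*Moreover, $\lambda_*\le3/\Sigma$.*

*Proof.* We treat the plus sign. The first claim follows from $1/4\le\mu_\lambda(M\le0)\le1/\mu(e^M)$. Since $\mu(e^{\theta M})\ge1/2$, the tail probability is at most $2e^{-R/2}\mu(e^M)$. By convexity, $|e^{\theta M}-1|\le2\theta e^{|M|/2}$, so
$$
\|\mu_{\theta\lambda}/\mu-1\|_2\le2\|e^{\theta M}-1\|_2\le4\sqrt8\,\theta .
$$
Finally, $\mu(\cosh M)\le4$ gives $\mu(M^2)\le6$. Taking $\lambda=\lambda_*$ yields $\lambda_*^2\Sigma^2\le6$. ∎

## 3 Main Results

Both results use an operator on the edges of the hypercube, which we construct first.

### 3.1 Setup

Let $\mathsf E$ be the set of pairs $e=(e^-,e^+)$ of configurations such that $e^+$ is obtained from $e^-$ by raising one spin. Define
$$
c_e=\mu(e^-)K(e^-,e^+),\qquad \nabla h(e)=h(e^+)-h(e^-),\qquad \langle w,w'\rangle=\sum_ec_ew_ew'_e ,
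$$
and let $\|\cdot\|$ be the associated norm on $\mathbb R^{\mathsf E}$. Note that $\sum_{e\ni x}c_e\le\mu(x)$. The adjoint of $\nabla$ is
$$
\nabla^*w(x)=\frac1{\mu(x)}\Big(\sum_{e^+=x}c_ew_e-\sum_{e^-=x}c_ew_e\Big),
$$
and $\nabla^*\nabla=-\mathcal L$.

A square $\square$ of the hypercube has a bottom $x$, a top $z$ and two middle vertices $y,y'$. Its edges are $a=(x,y)$, $b=(y,z)$, $a'=(x,y')$ and $b'=(y',z)$. Put
$$
\operatorname{curl}_\square w=w_a+w_b-w_{a'}-w_{b'},\qquad s_\square=\max\Big\{\frac{c_ac_{a'}}{\mu(x)},\frac{c_bc_{b'}}{\mu(z)}\Big\}.
$$
Let $A$ be the self-adjoint operator with
$$
\langle w,Aw\rangle=\|\nabla^*w\|_2^2+\sum_\square s_\square(\operatorname{curl}_\square w)^2,\tag{3.1}
$$
and set $Q_t=e^{-tA}$.

**Lemma 3.1.** *We have $A\nabla=-\nabla\mathcal L$, and hence $Q_t\nabla=\nabla P_t$. The spectrum of $A$ lies in $[1/\tau,2]$. The matrices $Q_t$ and $(\gamma+A)^{-1}$ have nonnegative entries for $t,\gamma\ge0$.*

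*Proof.* Gradients have zero curl, so $A\nabla=\nabla\nabla^*\nabla=-\nabla\mathcal L$.

In a square, monotonicity gives
$$
K(x,y')\le K(y,z),\quad K(x,y)\le K(y',z),\quad K(z,y')\le K(y,x),\quad K(z,y)\le K(y',x).
$$
Multiplying these by $c_a$, $c_{a'}$, $c_b$ and $c_{b'}$ respectively, we obtain
$$
s_\square\le\min\Big\{\frac{c_ac_b}{\mu(y)},\frac{c_{a'}c_{b'}}{\mu(y')}\Big\}.\tag{3.2}
$$
Two distinct edges interact in (3.1) only if they lie in a common square, which is then unique. The coefficients of $2w_aw_{a'}$, $2w_bw_{b'}$, $2w_aw_b$ and $2w_{a'}w_{b'}$ are
$$
\frac{c_ac_{a'}}{\mu(x)}-s_\square,\qquad \frac{c_bc_{b'}}{\mu(z)}-s_\square,\qquad s_\square-\frac{c_ac_b}{\mu(y)},\qquad s_\square-\frac{c_{a'}c_{b'}}{\mu(y')}.
$$
For opposite edges the coefficient is $-s_\square$. Thus all off-diagonal entries of $A$ are nonpositive.

The first term of (3.1) contributes $1/n$ to $A_{ee}$. By (3.2), each of the $n-1$ squares containing $e$ contributes at most $1/n$. Hence $I-A$ has nonnegative entries. By Perron–Frobenius, its spectral radius is an eigenvalue with an eigenvector $w\ge0$. Since $\langle w,\nabla S\rangle>0$, the projection of $w$ onto the invariant subspace of gradients is a nonzero eigenvector. The spectral radius is therefore a nontrivial eigenvalue of $K$, and so is at most $1-1/\tau$.

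Finally, $Q_t=e^{-t}e^{t(I-A)}$ and $(\gamma+A)^{-1}=\int_0^\infty e^{-\gamma t}Q_t\,dt$. ∎

### 3.2 Comparing Errors with a Field

In the next two lemmas, $G:\Omega\to[0,1]$ is increasing, $0<\alpha\le1/4$ and $\ell=\log(1/\alpha)$. Summation by parts gives $|\langle\nabla G,\nabla u\rangle|\le\|\mathcal Lu\|_1$. The key estimate is that the absolute value can be moved inside at a logarithmic cost.

**Lemma 3.2.** *For every $u\ge0$,*
$$
\langle\nabla G,|\nabla u|\rangle\le C\ell\big(\|\mathcal Lu\|_1+\alpha\|u\|_\infty\,\mu(u>0)\big).
$$

*Proof.* Assume $\|u\|_\infty=1$ and let $U=\{u>0\}$. Let $w$ equal $\nabla G$ on edges that meet $U$ and zero elsewhere. The left-hand side is $\langle w,|\nabla u|\rangle$, and $\|w\|^2\le\mu(U)$. With $t_0=\alpha^{-2}$, write
$$
u=P_{t_0}u-\int_0^{t_0}P_t\mathcal Lu\,dt .
$$
The spectral theorem gives $\|\nabla P_{t_0}u\|^2\le\mu(U)/t_0$, so the first term contributes at most $\alpha\mu(U)$.

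Let $h$ be the positive or the negative part of $\mathcal Lu$, so that $0\le h\le1$. Put $h_t=P_th$ and $B=\mu(h)+\alpha\mu(U)$. It suffices to prove
$$
\int_0^{t_0}\langle w,|\nabla h_t|\rangle\,dt\le C\ell B.\tag{3.3}
$$
The integrand is at most $\mu(h)$, which deals with $t\le1$.

Fix $t\in[1,t_0]$. For $s\in[t/2,t]$, Lemma 3.1 gives $|\nabla h_t|\le Q_{t-s}|\nabla h_s|$. Since $Q_{t-s}$ is self-adjoint,
$$
\langle w,|\nabla h_t|\rangle\le\langle Q_{t-s}w,|\nabla h_s|\rangle .
$$
Set $a=\alpha^3$ and $\omega_s(e)=a+h_s(e^-)+h_s(e^+)$. Integrating over $s$ and using Cauchy–Schwarz,
$$
\frac t2\langle w,|\nabla h_t|\rangle\le\Big(\int_{t/2}^t\langle\omega_s,(Q_{t-s}w)^2\rangle ds\Big)^{1/2}\Big(\int_{t/2}^t\langle\omega_s^{-1},(\nabla h_s)^2\rangle ds\Big)^{1/2}.\tag{3.4}
$$

For the first integral, let $g_s=P_{t-s}G$. Then $0\le Q_{t-s}w\le\nabla g_s$, and
$$
\frac d{ds}\mu(h_sg_s^2)=\mu\big(h_s(\mathcal L(g_s^2)-2g_s\mathcal Lg_s)\big)=\langle\omega_s-a,(\nabla g_s)^2\rangle .
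$$
Since also $\|Q_{t-s}w\|\le\|w\|$, the first integral is at most $\mu(h)+at_0\mu(U)=B$.

For the second integral, let
$$
\Phi(s)=\mu\big((a+h_s)\log(1+h_s/a)-h_s\big)\ge0 .
$$
Then $-\Phi'(s)=\langle\nabla h_s,\nabla\log(a+h_s)\rangle\ge\langle\omega_s^{-1},(\nabla h_s)^2\rangle$. So $\Phi$ decreases, and the second integral is at most $\Phi(t/2)-\Phi(t)$. Moreover,
$$
\int_1^{t_0}\big(\Phi(t/2)-\Phi(t)\big)\frac{dt}t\le\int_{1/2}^1\Phi(t)\frac{dt}t\le\Phi(0)\le\mu(h)\log(1+1/a)\le4\ell B .
$$
Divide (3.4) by $t/2$, integrate, and apply Cauchy–Schwarz for the measure $dt/t$:
$$
\int_1^{t_0}\langle w,|\nabla h_t|\rangle\,dt\le2\sqrt B\,\sqrt{\log t_0}\,\sqrt{4\ell B}\le6\ell B .
$$
This proves (3.3). ∎

**Lemma 3.3.** *If $\psi>0$ and $\kappa=(\alpha-\mathcal L)\psi\ge0$, then $\langle\nabla G,|\nabla(\psi^2)|\rangle\le C\ell\,\mu(\kappa\psi)$.*

*Proof.* For $r>0$, convexity gives
$$
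\mathcal L(\psi-r)_+\ge\mathbf 1_{\{\psi>r\}}\mathcal L\psi\ge-\kappa\mathbf 1_{\{\psi>r\}}.
$$
The left side has mean zero, so $\|\mathcal L(\psi-r)_+\|_1\le2\mu(\kappa;\psi>r)$.

For $k\in\mathbb Z$, let $u_k=(\psi-2^k)_+-(\psi-2^{k+1})_+$. Then
$$
0\le u_k\le2^k,\qquad \|\mathcal Lu_k\|_1\le4\mu(\kappa;\psi>2^k),\qquad |\nabla(\psi^2)|\le\sum_k2^{k+2}|\nabla u_k|.
$$
Lemma 3.2 yields
$$
\langle\nabla G,|\nabla(\psi^2)|\rangle\le C\ell\sum_k\big(2^k\mu(\kappa;\psi>2^k)+\alpha4^k\mu(\psi>2^k)\big)\le C\ell\big(\mu(\kappa\psi)+\alpha\mu(\psi^2)\big).
$$
To finish, note that $\mu(\kappa\psi)=\mathcal E(\psi)+\alpha\mu(\psi^2)\ge\alpha\mu(\psi^2)$. ∎

We apply this estimate to a majorant of the square root of the perturbed density.

**Theorem 3.1.** *Let $\lambda\in[0,1]^V$ satisfy $d_{\rm TV}(\mu_{\pm\lambda},\mu)\le1/4$, and let $0<\theta\le1/2$. Every $\theta\lambda$-accurate kernel satisfies*
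$$
d_{\rm TV}(\tilde\mu,\mu)\le C\,\theta\log^2(T/\theta).
$$

*Proof.* Put $\alpha=\theta/T$, $\ell=\log(1/\alpha)$ and $f=\tilde\mu/\mu$.

*Step 1: a majorant.* Let $\psi$ minimize $\mathcal E(\psi)+\alpha\mu(\psi^2)$ subject to $\psi\ge\sqrt f$, and let $E\ge\alpha$ be the minimum. The optimality conditions say that $\kappa=(\alpha-\mathcal L)\psi$ is nonnegative and vanishes wherever $\psi^2>f$. Therefore
$$
1-\tilde\mu(K\psi/\psi)=\mu(f\kappa/\psi)-\alpha=\mu(\kappa\psi)-\alpha=E-\alpha .
$$
By stationarity and $t-1\ge\log t$,
$$
\tilde\mu(\tilde K\psi/\psi)-1\ge\tilde\mu(\tilde K\log\psi-\log\psi)=0.
$$
Adding the two relations gives
$$
E-\alpha\le\sum_x\tilde\mu(x)\sum_{y\ne x}|\tilde K(x,y)-K(x,y)|\,\frac{|\psi(y)-\psi(x)|}{\psi(x)}.\tag{3.5}
$$

*Step 2: bounding $E$.* Let $M$ be as in Lemma 2.2, and suppose that $y$ differs from $x$ only at $v$. Since $|(\log\varphi)'|\le2$ and $2\theta\lambda_v\le1$,
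$$
|\tilde K(x,y)-K(x,y)|\le4\theta\lambda_vK(x,y)=2\theta|M(y)-M(x)|K(x,y).
$$
Take $R=2\log(16/\alpha)$. Lemmas 2.1 and 2.2 give $\tilde\mu(|M|>R)\le\alpha$. Since $K\psi\le(1+\alpha)\psi$, the states with $|M(x)|>R$ contribute at most $12\theta\alpha$ to (3.5).

Let $\bar M$ be $M$ truncated to $[-R-2,R+2]$, and put $G=\frac12+\bar M/(2R+4)$. This function is increasing with values in $[0,1]$. If $|M(x)|\le R$, then $|M(y)-M(x)|=(2R+4)|G(y)-G(x)|$. Using $f/\psi\le\psi$, the remaining states contribute at most
$$
2\theta(2R+4)\sum_ec_e\nabla G(e)\big(\psi(e^-)+\psi(e^+)\big)|\nabla\psi(e)|=2\theta(2R+4)\langle\nabla G,|\nabla(\psi^2)|\rangle .
$$
Lemma 3.3 now gives $E-\alpha\le\eta E$, where $\eta=C\theta\ell^2$. The theorem is trivial if $\eta>1/2$. Otherwise,
$$
E\le(1+2\eta)\alpha\le2\alpha.\tag{3.6}
$$

*Step 3: $\tilde\mu$ is nearly invariant under $P_T$.* By (3.6), $\|\psi^2-f\|_1=\mu(\psi^2)-1\le2\eta$. The function $\mathcal L(\psi^2)$ has mean zero and satisfies $\mathcal L(\psi^2)\ge2\psi\mathcal L\psi\ge-2\kappa\psi$. Hence $\|\mathcal L(\psi^2)\|_1\le4E\le8\alpha$. As $P_t$ contracts $L^1(\mu)$,
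$$
2d_{\rm TV}(\tilde\mu,\tilde\mu P_T)=\|f-P_Tf\|_1\le4\eta+8\alpha T=4\eta+8\theta .
$$

*Step 4: $\tilde\mu P_T$ is close to $\mu$.* Both measures lie between $\mu_{-\theta\lambda}P_T$ and $\mu_{\theta\lambda}P_T$ in stochastic order. By Lemmas 2.1 and 2.2,
$$
d_{\rm TV}(\tilde\mu P_T,\mu)\le(\mu_{\theta\lambda}-\mu_{-\theta\lambda})(P_TS)\le24\theta\sqrt{\operatorname{Var}_\mu(P_TS)}\le24\theta .
$$
Together with Step 3, this proves the theorem. ∎

**Corollary 3.1.** *We have $c\lambda_*/\log^2T\le\varepsilon_*\le\lambda_*$, and hence (1.1). Along any sequence of monotone targets, errors of size $o(\lambda_*/\log^2T)$ give $d_{\rm TV}(\tilde\mu,\mu)\to0$.*

*Proof.* Apply Theorem 3.1 with $\lambda=\lambda_*$. Its bound tends to zero as $\theta\log^2T\to0$, uniformly in $T\ge2$. ∎

**Remark 3.1 (Monotonicity is needed).** Let $x^0,\dots,x^N$ be an induced path in the hypercube with $N\ge c2^n$ [1]. Let $\mu$ give weight $1$ to each point of the path and $8^{-n}$ to every other point. Then $\log\tau=O(n)$, and $\lambda_*\ge c/n$ as for any target.

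Let $\tilde K$ use an error $\varepsilon$ in favour of the higher index on moves along the path, and be exact otherwise. Put $\phi(x^k)=(N-k)^2$, and $\phi=N^2$ off the path. Then $\tilde K\phi-\phi$ is nonpositive off the path and at most $(2-2(N-k)\tanh\varepsilon)/n$ at $x^k$. Stationarity gives $\sum_k(N-k)\tilde\mu(x^k)\le1/\tanh\varepsilon$. When $\tanh\varepsilon=20/N$, the first half of the path has $\tilde\mu$-mass at most $1/10$. Thus $\varepsilon_*\le C2^{-n}$.

### 3.3 Slowly Mixing Samplers

When phases coexist, $\log T$ can be a power of $n$. For errors of small total size, we can reduce the dependence on the dynamics to an iterated logarithm.

**Theorem 3.2.** *If $\sum_v\varepsilon_v\le c/\log\log\tau$, then every $\varepsilon$-accurate kernel satisfies*
$$
\chi^2(\tilde\mu,\mu)\le C\sum_{u,v}\varepsilon_u\varepsilon_v\operatorname{Cov}_\mu(x_u,x_v)\le C\Big(\sum_v\varepsilon_v\Big)^2 .
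$$
*In particular, (1.2) holds.*

The proof is in Appendix A.

## 4 Worked Examples

Consider the Ising measure
$$
\mu(x)\propto\exp\Big(\beta\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad J_{uv}\ge0 .
$$
Comparing Dirichlet forms and variances with those of the product measure at $\beta=0$ gives, for every $h$,
$$
\tau\le n\exp\Big(4\beta\sum_{\{u,v\}}J_{uv}\Big).\tag{4.1}
$$
To bound $\lambda_*$ from below we use the following consequence of Jensen's inequality:
$$
4d_{\rm TV}(\mu_t,\mu)^2\le\chi^2(\mu_t,\mu)\le\mu\big(e^{2t(S-\mu(S))}\big)-1.\tag{4.2}
$$
On lattices we take unit nearest-neighbour couplings, and constants may depend on $\beta$ and the dimension.

### 4.1 The Ising Model Without External Field

#### 4.1.1 Main Bound

**Theorem 4.1.** *For $h=0$, on any graph and at any temperature,*
$$
\frac{c}{\Sigma\log^2T}\le\varepsilon_*\le\frac3\Sigma ,
$$
*where $c$ is universal.*

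*Proof.* Newman's inequality [20] states that $\mu(e^{tS})\le e^{t^2\Sigma^2/2}$ for zero-field ferromagnets. Since $\Sigma\ge1$, (4.2) gives $\lambda_*\ge1/(4\Sigma)$. Apply Corollary 3.1 and Lemma 2.2. ∎

**Corollary 4.1.** *On the $L\times L$ box with free or periodic boundary and $h=0$,*
$$
\frac{cL^{-15/8}}{\log^2L}\le\varepsilon_*\le CL^{-15/8}\quad(\beta=\beta_c),\qquad\quad \frac{cL^{-2}}{\log L}\le\varepsilon_*\le CL^{-2}\quad(\beta>\beta_c).
$$

*Proof.* At $\beta_c$ we have $\mu(x_ux_v)\le C|u-v|^{-1/4}$, with a matching lower bound in the bulk (see [7]). So $\Sigma\asymp L^{15/8}$. Lubetzky and Sly [15, Theorems 1 and 4.2] prove $\tau\le L^C$ for these boundary conditions. Theorem 4.1 gives the first claim.

For $\beta>\beta_c$, long-range order gives $\Sigma\asymp L^2$, and hence the upper bound. The lower bound follows from Theorem 3.2 and (4.1). ∎

#### 4.1.2 Comparison to Earlier Bounds

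For single-site updates, [14, Theorem 3.2] guarantees a tolerance of order $(nC_{\rm AT})^{-1/2}$, where $C_{\rm AT}$ is the approximate tensorization constant of entropy. Since $nC_{\rm AT}\ge\tau$, this is at most $\tau^{-1/2}$.

On the critical torus of odd side $L$, Masaoka, Soejima and Watanabe [17] prove $\tau\ge cL^4/\log^2L$. Even exact knowledge of $\tau$ would therefore certify no more than order $L^{-2}\log L$. The true tolerance is larger by at least $L^{1/8-o(1)}$, and its exponent does not involve the dynamical critical exponent. For $\beta>\beta_c$ with free boundary, $\tau^{-1/2}$ is exponentially small in $L$.

### 4.2 The Low-Temperature Plus Phase

#### 4.2.1 Notation

Let $d\ge2$. For finite $U\subset\mathbb Z^d$, let $\mu_U^+$ be the zero-field Ising measure with all spins outside $U$ fixed to $+1$. These measures decrease stochastically as $U$ grows. Let $\mathcal C(W)$ be the union of the nearest-neighbour clusters of minus spins that meet $W$.

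**Assumption 4.1.** For all $U$, $v$ and $k$, we have $\mu_U^+(|\mathcal C(v)|\ge k)\le Ce^{-c\sqrt k}$.

The Peierls estimate and the isoperimetric inequality give this for large $\beta$ in every dimension $d\ge2$. For $d=2$ it holds for all $\beta>\beta_c$, because minus connectivities decay exponentially in the plus phase [4].

#### 4.2.2 Main Bound

**Theorem 4.2.** *Let $V\subset\mathbb Z^d$ be a box with $n$ sites and let $\mu=\mu_V^+$. Under Assumption 4.1,*
$$
c\,n^{-1/2}(\log n)^{-4d}\le\varepsilon_*\le Cn^{-1/2}.
$$

*Proof.* Covariances are nonnegative and each spin has variance at least $c$. So $\Sigma^2\ge cn$, which gives the upper bound. For the lower bound we estimate $\lambda_*$ and $T$.

Let $W\subset U\subset V$. Under $\mu_U^+$, given $\mathcal C(W)$, the spins outside $\mathcal C(W)$ are distributed as under $\mu_{U'}^+$. Here $U'$ is obtained from $U$ by removing $W$, $\mathcal C(W)$ and the neighbours of $\mathcal C(W)$. Since $U'\subset U\setminus W$,
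$$
0\le\mu^+_{U\setminus W}(x_z)-\mu_U^+(x_z)\le2\mu_U^+(z\in\mathcal C(W)).\tag{4.3}
$$
Summing over $z\in V$ gives $|\mu^+_{U\setminus W}(S)-\mu_U^+(S)|\le C|W|$.

*The field tolerance.* Enumerate $V$ and reveal $\mathcal C(v_1),\dots,\mathcal C(v_n)$ in turn. Let $\Delta_i$ be the increments of the Doob martingale of $S$. If the spin at $v_i$ is already determined, then $\Delta_i=0$. Otherwise the undetermined spins have a law $\mu_U^+$, so $k_i=|\mathcal C(v_i)|$ satisfies Assumption 4.1 conditionally on the past. At most $C(1+k_i)$ new spins are determined, and so $|\Delta_i|\le C(1+k_i)$.

Since $k_i\le\sqrt{nk_i}$, for $|t|\le c/\sqrt n$ we get
$$
\mathbb E[e^{t\Delta_i}\mid\text{past}]\le1+t^2\,\mathbb E[\Delta_i^2e^{|t\Delta_i|}\mid\text{past}]\le1+Ct^2 .
$$
Thus $\mu(e^{t(S-\mu(S))})\le e^{Cnt^2}$ in this range, and (4.2) gives $\lambda_*\ge c/\sqrt n$.

*The decorrelation time.* We use a standard local comparison, as in [16]. Let $B$ consist of the sites of $V$ at distance less than $r=C\log^2n$ from $v$. Start the chain from the all-plus state $\mathbf 1$. Freezing the spins outside $B$ can only raise it, and the frozen chain has stationary law $\mu_B^+$.

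In each time interval of length $n$, with probability at least $e^{-C|B|}$, every site of $B$ is updated and its last update gives $+1$ whatever its neighbours are. Combining this with (4.3) for $W=V\setminus B$,
$$
P_tx_v(\mathbf 1)-\mu(x_v)\le2\exp\big(-\lfloor t/n\rfloor e^{-C|B|}\big)+Ce^{-c\sqrt r}.
$$
This is at most $1/(2n^2)$ for a suitable $t=\exp(C\log^{2d}n)$. As $P_tS$ is increasing, the centred function $P_tS-\mu(S)$ then takes values in $[-2n,1/(2n)]$, so its variance is at most $1$. Hence $\log T\le C\log^{2d}n$, and Corollary 3.1 applies. ∎

The square-root rate of [14] therefore persists in this phase up to logarithms. The proof needs no bound on the worst-case mixing time.

### 4.3 Statistical Consequences for Image Restoration

The image posterior of [14, Section 4.2] is a ferromagnetic Ising measure whose external field depends on the data. The naive noisy sampler [14, Algorithm 3] adds a fresh centred error to the local field at each update. This error is sub-Gaussian with variance proxy $\vartheta_v^2$. The proof of [14, Theorem 4.3] shows that averaging over it shifts the field by at most $\vartheta_v^2$, and that step does not use high temperature. So the algorithm is $(\vartheta_v^2)_{v\in V}$-accurate.

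Assume bounded degrees and couplings. Theorem 3.2, (4.1) and Corollary 3.1 show that, for every data set and every fixed temperature, the stationary bias vanishes if
$$
\max_v\vartheta_v^2=o\Big(\max\Big\{\frac{\lambda_*}{\log^2T},\ \frac1{n\log n}\Big\}\Big).
$$
For the control-variate estimator of [14], $\vartheta_v^2=n_v^2b_v^2/m_v$. Here $n_v$ is the number of observations at pixel $v$, $b_v$ bounds the centred residuals, and $m_v$ is the subsample size. It therefore suffices to take
$$
m_v\gg n_v^2b_v^2\,\min\{\lambda_*^{-1}\log^2T,\ n\log n\}.
$$
The quantity $\lambda_*$ depends only on the posterior distribution of the number of plus pixels.

## A Perturbation Bounds for Slowly Mixing Samplers

Seen from $\mu_{-\varepsilon}$, every error pushes spins up. Seen from $\mu_\varepsilon$, every error pushes them down. We show that these two descriptions nearly agree, which forces both to be small.

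### A.1 Comparing resolvents

For a bilinear form $a$, write $a[\xi]=a(\xi,\xi)$.

**Lemma A.1.** *Let $a_\pm,b_\pm$ be inner products on a finite-dimensional real space, with $|a_+[\xi]-a_-[\xi]|\le\delta a_-[\xi]$ and $|b_+[\xi]-b_-[\xi]|\le\delta b_-[\xi]$ for all $\xi$, where $\delta\le1/2$. Define $B_\pm$ by $a_\pm(\xi,\eta)=b_\pm(B_\pm\xi,\eta)$, and suppose that their spectra lie in $[e^{-k},e^k]$ with $k\ge2$. Put $|\xi|^2=b_-[\xi]$ and $\|z\|_*^2=\int_0^\infty a_-[z(\gamma)]\,d\gamma$. Then*
$$
\big\|(\gamma+B_+)^{-1}\xi-(\gamma+B_-)^{-1}\xi\big\|_*\le C\delta(\log k)\,|\xi| .
$$

*Proof.* The plus and minus forms agree within a factor $2$. Since $\int_0^\infty s(\gamma+s)^{-2}d\gamma=1$, the spectral theorem gives
$$
\int_0^\infty a_\pm[(\gamma+B_\pm)^{-1}\eta]\,d\gamma=b_\pm[\eta].\tag{A.1}
$$
Let $u_\pm=(\gamma+B_\pm)^{-1}\xi$, so that $(\gamma b_\pm+a_\pm)(u_\pm,\cdot)=b_\pm(\xi,\cdot)$. Subtracting,
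$$
(\gamma b_++a_+)(u_+-u_-,\cdot)=(b_+-b_-)(B_-u_-,\cdot)-(a_+-a_-)(u_-,\cdot).
$$
Split $u_+-u_-=z_1+z_2$ according to the two terms on the right. Testing the equation for $z_2$ against $z_2$ gives $a_-[z_2]\le4\delta^2a_-[u_-]$. Hence $\|z_2\|_*\le2\delta|\xi|$.

Define $W$ by $b_+(W\cdot,\cdot)=b_+-b_-$. Then $|W\eta|\le C\delta|\eta|$ and
$$
z_1=(\gamma+B_+)^{-1}WB_-(\gamma+B_-)^{-1}\xi .
$$
We expand $B_-(\gamma+B_-)^{-1}$ using the classical integral
$$
\frac s{\gamma+s}=\frac12+\int_0^\infty\frac{\sin(t\log s-t\log\gamma)}{\sinh\pi t}\,dt .
$$
By (A.1), the constant $1/2$ contributes at most $C\delta|\xi|$ to $\|z_1\|_*$. For fixed $t$, the numerator produces
$$
\cos(t\log\gamma)(\gamma+B_+)^{-1}W\sin(t\log B_-)\xi-\sin(t\log\gamma)(\gamma+B_+)^{-1}W\cos(t\log B_-)\xi .
$$
Each term has $\|\cdot\|_*$-norm at most $C\delta\min(1,tk)|\xi|$. For the first, use (A.1) and the spectral bound on $B_-$. For the second, use that each eigenvalue $s$ of $B_+$ satisfies
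$$
\int_0^\infty\frac{s\sin^2(t\log\gamma)}{(\gamma+s)^2}\,d\gamma\le\min\{1,\ t^2(\log^2s+\pi^2/3)\}.
$$
Minkowski's inequality and $\int_0^\infty\min(1,tk)\,dt/\sinh\pi t\le C\log k$ complete the proof. ∎

### A.2 Comparing opposite fields

*Proof of Theorem 3.2.* Let $\delta=\sum_v\varepsilon_v$, $\sigma^2=\operatorname{Var}_\mu(\varepsilon\cdot x)$ and $\mu_\pm=\mu_{\pm\varepsilon}$. A sign $\pm$ marks the objects of Sections 2.2 and 3.1 built from $\mu_\pm$. The measures $\mu,\mu_+,\mu_-$ agree pointwise up to factors $1+O(\delta)$. So do their edge weights, square weights and relaxation times.

*A common space.* Let $\mathcal H$ be the space of pairs $(h,J)$ in which $h$ is a function on $\Omega$ modulo constants and $J\in\mathbb R^{\mathsf E}$ is a circulation. This means that $\sum_eJ_e\nabla g(e)=0$ for all $g$. The map
$$
D_\pm(h,J)=\nabla h+J/c^\pm
$$
is a bijection from $\mathcal H$ onto $\mathbb R^{\mathsf E}$. Its two summands lie in subspaces that are orthogonal for $\langle\cdot,\cdot\rangle_\pm$ and invariant under $A_\pm$. Define
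$$
a_\pm[\xi]=\|D_\pm\xi\|_\pm^2,\qquad b_\pm[\xi]=\langle D_\pm\xi,A_\pm^{-1}D_\pm\xi\rangle_\pm ,
$$
so that $B_\pm=D_\pm^{-1}A_\pm D_\pm$. Explicitly,
$$
a_\pm[(h,J)]=\mathcal E_\pm(h)+\sum_e\frac{J_e^2}{c_e^\pm},
$$
$$
b_\pm[(h,J)]=\operatorname{Var}_{\mu_\pm}(h)+\sup_w\Big\{2\sum_eJ_ew_e-\sum_\square s^\pm_\square(\operatorname{curl}_\square w)^2\Big\}.
$$
The variance term comes from $A\nabla=-\nabla\mathcal L$. The supremum is the variational formula for $A_\pm^{-1}$ with the first term of (3.1) removed. That term can be removed because subtracting a suitable gradient from $w$ makes $\nabla_\pm^*w=0$ and changes neither remaining sum.

These formulas show that Lemma A.1 applies with $C\delta$ in place of $\delta$. By Lemma 3.1 we may take $k=C\log\tau$.

*Opposite signs.* Let $f_\pm=\tilde\mu/\mu_\pm$ and
$$
J_e=\tilde\mu(e^-)\tilde K(e^-,e^+)-\tilde\mu(e^+)\tilde K(e^+,e^-).
$$
Stationarity says that $J$ is a circulation. Put $\xi_\pm=(f_\pm,J)$. Then
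$$
c_e^\pm\,(D_\pm\xi_\pm)_e=\tilde\mu(e^-)(\tilde K-K_\pm)(e^-,e^+)-\tilde\mu(e^+)(\tilde K-K_\pm)(e^+,e^-).
$$
Since $\tilde K$ is $\varepsilon$-accurate, $D_+\xi_+\le0\le D_-\xi_-$. By Lemma 3.1, the vectors
$$
w_\pm(\gamma)=(\gamma+A_\pm)^{-1}D_\pm\xi_\pm=D_\pm(\gamma+B_\pm)^{-1}\xi_\pm
$$
also satisfy $w_+\le0\le w_-$. With $N=|\xi_-|$, identity (A.1) gives
$$
N^2=\int_0^\infty\|w_-\|_-^2\,d\gamma\le\int_0^\infty\|w_--w_+\|_-^2\,d\gamma.\tag{A.2}
$$

*Near agreement.* We have $\operatorname{Var}_{\mu_-}(f_-)\le N^2$. The ratio $g=\mu_-/\mu_+$ is a $C$-Lipschitz function of $\varepsilon\cdot x$ with $\mu_+(g)=1$. So $\|g-1\|_\infty\le C\delta$ and $\|g-1\|_2\le C\sigma$. Writing $f_+-f_-=(f_--1)(g-1)+(g-1)$, we obtain
$$
|\xi_+-\xi_-|\le C\|f_+-f_-\|_2\le C(\delta N+\sigma).\tag{A.3}
$$
Now decompose
$$
\begin{aligned}
w_--w_+={}&D_-\big[(\gamma+B_-)^{-1}-(\gamma+B_+)^{-1}\big]\xi_-\\
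&+D_-(\gamma+B_+)^{-1}(\xi_--\xi_+)+(D_--D_+)(\gamma+B_+)^{-1}\xi_+ .
\end{aligned}
$$
We bound each term in the integrated norm of (A.2). The first is at most $C\delta N\log\log\tau$, by Lemma A.1. The second is at most $C(\delta N+\sigma)$, by (A.1) and (A.3). The third is at most $C\delta|\xi_+|\le C\delta(N+\sigma)$, because $\|(D_--D_+)\eta\|_-^2\le C\delta^2a_+[\eta]$. Therefore
$$
N\le C\delta N\log\log\tau+C\sigma .
$$
If $\delta\log\log\tau$ is small enough, this gives $N\le C\sigma$.

The estimate of $\|f_+-f_-\|_2$ in (A.3) also holds with $\mu$ in place of $\mu_+$. Hence
$$
\|\tilde\mu/\mu-1\|_2\le\|\tilde\mu/\mu-f_-\|_2+\|f_--1\|_2\le C\sigma .
$$
Since $\sigma\le\delta$, the theorem follows. ∎
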